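\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{algorithm}

\numberwithin{algorithm}{section}

\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bk}{\mathbf k}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bom}{\boldsymbol\omega}
\newcommand{\re}{\mathop{\rm Re}}
\newcommand{\im}{\mathop{\rm Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_L}

\begin{document}

\title{A polynomial time method for the ground state energy of discrete focusing nonlinear Schr\"odinger equations with bounded saturation}
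\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the ground states of discretized nonlinear Schr\"odinger equations with a focusing saturable or cubic nonlinearity. The energy is nonconvex and may have many positive local minimizers. We prove that a nonnegative vector whose energy is within $\varepsilon$ of the global minimum can nevertheless be computed in time polynomial in the input length and $\log(1/\varepsilon)$. This holds for every symmetric $M$-matrix if the nonlinearity is cubic, or if it is saturable and the intensity vector has a fixed positive lower bound. It also holds for the five-point discretization of the planar saturable equation, uniformly in the mesh size and in domains containing a unit square, for a fixed coupling constant and fixed positive bounds on the intensity. No spectral gap, nondegeneracy or initial guess is needed. The method uses capped Green's functions to reduce the problem to polynomially many problems in a bounded number of variables. Its constants are very large, so the result is a complexity classification. We also show that the saturable problem becomes NP-hard when the entries of the intensity vector may be inverse polynomially small.
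\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}

\section{Introduction}
A light beam in a photorefractive crystal is modelled by the saturable nonlinear Schr\"odinger (NLS) equation
\[
i\frac{\partial\phi}{\partial z}=-\triangle\phi+\Gamma\Big(1-\frac1{a(x)+|\phi|^2}\Big)\phi ,
\]
where $a(x)>0$ is the background intensity. Its ground states are the global minimizers of
\begin{equation}\label{cont}
\int|\nabla u|^2+\Gamma\Big[u^2-\ln\Big(1+\frac{u^2}{a(x)}\Big)\Big]dx\quad\text{subject to}\quad\int u^2dx=1 .
\end{equation}
The equation is defocusing if $\Gamma>0$ and focusing if $\Gamma<0$. Bright solitons belong to the second case. For $a\equiv1$ on $\mathbb R^2$, there is a threshold $T_0>0$ such that (\ref{cont}) has a minimizer if $\Gamma<-T_0$ and has none if $\Gamma>-T_0$ \cite{LBPC}.

After discretization, one obtains the nonlinear algebraic eigenvalue problem (NAEP)
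\begin{equation}\label{naep}
A\bu+\Gamma\,\mathrm{diag}\Big(1-\frac1{a_i+u_i^2}\Big)\bu=\lambda\bu,\qquad \bu^T\bu=1,
\end{equation}
where $\ba>0$ and $A\in\mathbb R^{n\times n}$ is an $M$-matrix, which we take to be symmetric. A ground state of (\ref{naep}) is a global minimizer, on the unit sphere, of
\begin{equation}\label{energy}
H(\bu)=\bu^TA\bu+\Gamma\sum_i\Big[u_i^2-\ln\Big(1+\frac{u_i^2}{a_i}\Big)\Big].
\end{equation}

For $\Gamma>0$, Liu \cite{Liu} proposed the Newton--Noda iteration for (\ref{naep}), which preserves positivity because its Jacobians are $M$-matrices. Positivity is also the basis of global convergence results for the defocusing cubic equation, where a positive eigenvector is automatically the ground state \cite{HP,HYY}. Both mechanisms fail for $\Gamma<0$. The Jacobian at every eigenvector has a negative eigenvalue, and if $A$ is small and irreducible, there is a positive local minimizer near each coordinate vector. For focusing problems, normalized gradient methods are known to accumulate at critical points and to converge locally to nondegenerate minimizers; see \cite{LWZ} for action ground states. Global minimization of the discrete NLS energy has been approached numerically by convex relaxation and by branch and bound \cite[Section 8.2]{Sparse}. Without a sign condition on the matrix, related quartic problems on the sphere are NP-hard \cite{BBH,HJLW}. We know of no earlier polynomial bound for the focusing problem with a general symmetric $M$-matrix, even for the cubic nonlinearity.

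In this paper, we show that the focusing problem can be solved globally. We compute a nonnegative vector whose energy is within $\varepsilon$ of the minimum, in time polynomial in the input length and $\log(1/\varepsilon)$, in each of the following cases (Theorem~\ref{main} and Corollary~\ref{cases}):
\begin{enumerate}
\item[(i)] the focusing cubic equation, with any symmetric $M$-matrix and any positive site-dependent coupling strengths;
\item[(ii)] the NAEP (\ref{naep}), with any symmetric $M$-matrix and any $\Gamma<0$, if $\min(\ba)$ has a fixed positive lower bound;
\item[(iii)] the five-point discretization of (\ref{cont}), with any mesh size and any domain containing a unit square, for fixed $\Gamma<0$ and fixed positive upper and lower bounds on $a(x)$.
\end{enumerate}
The same method computes the sharp constant in the weighted $\ell^4$ Sobolev inequality of a symmetric nonsingular $M$-matrix (Corollary~\ref{sobolev}). The restriction in (ii) cannot be dropped unless $\mathrm P=\mathrm{NP}$, since the problem is NP-hard when the entries of $\ba$ may be as small as $n^{-4}$ (Theorem~\ref{hard}).

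Our starting point is that global minimality itself forces a Sobolev inequality for a shift of the matrix, whatever its graph may be. Levin and Solomyak \cite{LS} and Frank, Lieb and Seiringer \cite{FLS} showed that, for such operators, a Sobolev inequality implies a Cwikel--Lieb--Rozenblum bound on the number of negative eigenvalues. This suggests that only a bounded number of directions matter near a ground state. The difficulty is to find these directions without knowing the ground state and without any geometry. We find them among capped columns of the inverse matrix.

Several classical ideas enter the proof. The splitting in Lemma~\ref{split} is in the spirit of Cwikel \cite{Cw} and of the pseudo-Poincar\'e inequalities behind refined Sobolev embeddings \cite{Le}. Theorem~\ref{global} is a quantitative exclusion of vanishing and dichotomy in the sense of Lions \cite{Lions}. We also use greedy column selection (cf.\ \cite{DRVW}), subspace enumeration (cf.\ \cite{ABS}) and Lyapunov--Schmidt reduction.

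Section 2 describes the method, and Section 3 establishes its basic properties. Section 4 contains the convergence and complexity analysis. The hardness result is proved in Section 5, and Section 6 concludes.

Vectors are written in bold face, $\be=[1,\ldots,1]^T$, $\be_i$ is the $i$th coordinate vector, and $\|\cdot\|$ is the $2$-norm. Inequalities, absolute values and minima of two vectors are taken entrywise, while $\min(\bv)$ and $\max(\bv)$ are the extreme entries of $\bv$. We write $t_+=\max(t,0)$, $\log=\log_2$, and $\preceq$ for the positive semidefinite order. A $Z$-matrix has nonpositive off-diagonal entries. A symmetric $Z$-matrix $L$ is a nonsingular $M$-matrix exactly when it is positive definite, and then $L^{-1}\ge0$. In this case we put $\ip{\bv}{\bw}=\bv^TL\bw$ and $\|\bv\|_L^2=\ip{\bv}{\bv}$. For a subspace $S$, we denote the $L$-orthogonal projector onto $S$ by $P_S$, put $Q_S=I-P_S$, and write $\bw\perp S$ if $P_S\bw=0$.

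\section{The capped Green's function method}
We first place the three cases in one class of problems, and then state the algorithm.

\subsection{A class of focusing problems}
Let $M$ be a symmetric $Z$-matrix, $\bg>0$ and $\bb\ge0$. Define
\begin{equation}\label{gen}
f_i(t)=\frac{g_it^3}{1+b_it^2},\qquad F_i(t)=2\int_0^tf_i,\qquad H(\bv)=\bv^TM\bv-\sum_iF_i(v_i),
\end{equation}
and let $\bff(\bv)$ have the entries $f_i(v_i)$. Let $H_*$ be the minimum of $H$ on the unit sphere. A ground state $\bu$ satisfies $M\bu-\bff(\bu)=\lambda_*\bu$ for some $\lambda_*$. Note that $H(|\bv|)\le H(\bv)$.

The cubic equation is the case $\bb=0$. The energy (\ref{energy}) with $\Gamma<0$ is the case
\[
M=A+\Gamma\,\mathrm{diag}(1-1/a_i),\qquad g_i=|\Gamma|/a_i^2,\qquad b_i=1/a_i .
\]
For the five-point discretization, let $1/h\ge2$ be an integer. Take finitely many points $x_i\in h\mathbb Z^2$, including all grid points in $(0,1)^2$, and let $A_h$ be the five-point Dirichlet approximation of $-\triangle$ on them. With $v_i=hu(x_i)$ and $a_i=a(x_i)$, the energy (\ref{cont}) becomes (\ref{gen}) with
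\begin{equation}\label{five}
M=A_h+\Gamma\,\mathrm{diag}(1-1/a_i),\qquad g_i=\frac{|\Gamma|}{h^2a_i^2},\qquad b_i=\frac1{h^2a_i}.
\end{equation}

We shall use the quantities
\[
\Phi(\bv)=\sum_ig_i|v_i|^4,\qquad [\bv,\bw]=\Big(\sum_ig_i|v_i|^2|w_i|^2\Big)^{1/2}.
\]
The bracket is a seminorm in each argument, and $[\bv,\bw]\le\Phi(\bv)^{1/4}\Phi(\bw)^{1/4}$. The next definition makes the term ``bounded saturation'' precise.

\begin{definition}
Let $\kappa\ge2$ be an integer. Problem {\rm(\ref{gen})} is $\kappa$-regular if it has a ground state $\bu$, with eigenvalue $\lambda_*$, such that
\begin{equation}\label{reg}
\Phi(\bu)\le\kappa(H_*-\lambda_*),\qquad \Phi(\bv)\le\kappa(\bv^TM\bv-H_*)\quad\text{whenever }\|\bv\|=1 .
\end{equation}
\end{definition}

\begin{lemma}\label{regular}
{\rm(i)} Problem {\rm(\ref{gen})} is $\kappa$-regular if $\kappa\ge2(1+\max(\bb))^2$.

{\rm(ii)} If $\Gamma<0$ and $0<a_-\le a_i\le a_+$ for all $i$, then {\rm(\ref{five})} is $\kappa$-regular for some $\kappa$ depending only on $\Gamma$, $a_-$ and $a_+$.
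\end{lemma}

\begin{proof}
For a unit vector $\bv$ and a ground state $\bu$, we have
\[
\bv^TM\bv-H_*\ge\sum_iF_i(v_i),\qquad H_*-\lambda_*=\sum_i\big(u_if_i(u_i)-F_i(u_i)\big).
\]
The derivative of $tf_i(t)-F_i(t)$ is $2g_it^3/(1+b_it^2)^2$. Hence both this function and $F_i(t)$ are at least $g_it^4/(2(1+b_it^2)^2)$. Put $\bar b(\bv)=\sum_ig_ib_iv_i^6/\Phi(\bv)$. Jensen's inequality with weights $g_iv_i^4/\Phi(\bv)$ gives
\begin{equation}\label{jensen}
\bv^TM\bv-H_*\ge\frac{\Phi(\bv)}{2(1+\bar b(\bv))^2},\qquad H_*-\lambda_*\ge\frac{\Phi(\bu)}{2(1+\bar b(\bu))^2}.
\end{equation}
Since $\bar b(\bv)\le\max(\bb)$, this proves (i).

For (ii), we subtract $\Gamma I$ from $M$, which does not affect (\ref{reg}). Put $\mathcal D(\bv)=\bv^TA_h\bv$. On the unit sphere,
\[
\mathcal D(\bv)\le H(\bv)\le\bv^TM\bv\le\mathcal D(\bv)+|\Gamma|/a_- .
\]
The grid contains that of the unit square, so $\lambda_{\min}(A_h)\le2\pi^2$. Thus $\mathcal D(\bu)\le H_*\le E:=2\pi^2+|\Gamma|/a_-$.

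For a finitely supported grid function $z$, each $|z_i|$ is at most half the variation of $z$ along the row through $x_i$, and likewise for the column. Multiplying these bounds and summing yields
\[
\sum_iz_i^2\le\frac1{16}\Big(\sum_{\text{edges }ij}|z_i-z_j|\Big)^2 .
\]
We extend $\bv$ by zero, take $z_i=v_i^2$ and $z_i=v_i^3$, and apply the Cauchy--Schwarz inequality to obtain
\[
\sum_iv_i^4\le\frac12h^2\mathcal D(\bv),\qquad\sum_iv_i^6\le\frac98h^2\mathcal D(\bv)\sum_iv_i^4 .
\]
If $\mathcal D(\bv)\le2E$, as is the case for $\bv=\bu$, then $\bar b(\bv)\le4a_+^2E/a_-^3$ and (\ref{jensen}) applies. Otherwise, $\bv^TM\bv-H_*\ge\mathcal D(\bv)/2\ge h^{-2}\sum_iv_i^4\ge a_-^2\Phi(\bv)/|\Gamma|$.
\end{proof}

\subsection{The trial spaces}
Fix $\kappa$. Put $R=10^{-3}\kappa^{-2}$, and let $\eta$ be the largest integer power of two for which
\[
\delta:=171\kappa^3\sqrt\eta\le R/2 .
\]
The other parameters are
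\[
T=32\kappa^2\eta^{-2},\qquad\Theta=16\kappa^2T,\qquad K=16\Theta^2\eta^{-4},\qquad m=2\eta^{-2}.
\]
In Sections 2--4, $C$ denotes positive constants that depend only on $\kappa$.

Let $L$ be a symmetric positive definite $Z$-matrix, $G=L^{-1}$ and $\bom=G\be>0$. The \emph{capped Green's functions} of $L$ are
\[
\bpsi_{i,t}=\min(G\be_i,\,t\bom),\qquad 1\le i\le n,\quad t\ge0 .
\]
We use them in the following constructions.

\emph{Starting spaces.} The map $t\mapsto\bpsi_{i,t}$ is affine between consecutive points of the set $\{0\}\cup\{G_{ji}/\omega_j:1\le j\le n\}$, and it is constant beyond the last one. The span of its values at two consecutive points is called a starting space. There are at most $n^2$ starting spaces, each has dimension one or two, and every $\bpsi_{i,t}$ lies in one of them.

\emph{Selection.} Given $\bv$, put $\bpsi_i=\bpsi_{i,Tv_i^2/\omega_i}$ and
\[
\tau(S)=\sum_ig_iv_i^2\|Q_S\bpsi_i\|_L^2 .
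\]
Beginning with $S=\{0\}$, we enlarge $S$ by a vector $\bpsi_j$ that makes $\tau$ smallest, and do so $K$ times. The resulting space is denoted by $\mathcal S(\bv)$.

\emph{Nets.} For a space $S$ of dimension $k$, choose an $L$-orthogonal basis $\bz_1,\ldots,\bz_k$ with $1\le\|\bz_j\|_L\le2$. Let $\mathcal N(S)$ consist of the vectors $\bq\in S$ with $\|\bq\|_L\le2$ whose coordinates are integer multiples of $\eta/k$. It has at most $(4k/\eta+1)^k$ elements. If $\bp\in S$ and $\|\bp\|_L^2\le2$, rounding its coordinates gives $\bq\in\mathcal N(S)$ with $\|\bq-\bp\|_L\le\eta$.

\subsection{The algorithm}
For $\bq\in\mathcal N(S)$ and $\xi=(\xi_0,\ldots,\xi_k)\in[-1,1]^{k+1}$, we consider the \emph{reduced iteration} $\bv_0=\bq$, $\bv_{l+1}=\mathcal T_\xi(\bv_l)$, where
\begin{equation}\label{iter}
\mathcal T_\xi(\bv)=\by(\xi)+Q_SG\big(\bff(\bv)+\eta\xi_0\bv\big),\qquad\by(\xi)=\bq+\frac\eta k\sum_{j=1}^k\xi_j\bz_j .
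\end{equation}
When it has a nonzero limit $\bv(\xi)$, we put $\varphi(\xi)=H(\bv(\xi)/\|\bv(\xi)\|)$. The method is summarized in Algorithm~\ref{alg}.

\begin{algorithm}
\begin{enumerate}
\item For each integer power of two $\rho\in[\min(\bg)/n,\,2\max(\bg)]$, perform steps 2--4 with $(M,\bg)$ replaced by $(M/\rho,\bg/\rho)$.
\item For each integer multiple $\widehat\lambda$ of $\eta$ in $[\lambda_{\min}(M)-2,\lambda_{\min}(M))$, perform steps 3--4 with $L=M-\widehat\lambda I$.
\item Form all chains $S_0\subseteq\cdots\subseteq S_m$ in which $S_0$ is a starting space and $S_{j+1}=S_j+\mathcal S(\bq_j)$ for some $\bq_j\in\mathcal N(S_j)$.
\item For each $S=S_m$ and each $\bq\in\mathcal N(S)$, minimize $\varphi$ approximately on the cube, and record an approximation of the corresponding $\bv(\xi)$.
\item Among the recorded vectors, return $|\bv|$ for one with the smallest computed value of the original energy $H(\bv/\|\bv\|)$.
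\end{enumerate}
\caption{Capped Green's function method}
\label{alg}
\end{algorithm}

The accuracy and the time allowed for step 4 are specified in the proof of Theorem~\ref{main}. Every recorded nonzero vector gives an upper bound for $H_*$. It is therefore enough to show that one branch of the algorithm succeeds.

\section{Some basic properties of the method}
Let the problem be $\kappa$-regular, and let $(\bu,\lambda_*)$ be as in (\ref{reg}). Since $\min(\bg)/n\le\Phi(\bu)\le\max(\bg)$, one of the scalings in step 1 gives
\begin{equation}\label{scale}
\tfrac12\le\Phi(\bu)\le1 .
\end{equation}
Scaling preserves (\ref{reg}). We have $\lambda_*<H_*\le\lambda_{\min}(M)$ and $\lambda_*=\bu^TM\bu-\bu^T\bff(\bu)\ge\lambda_{\min}(M)-1$. Hence one of the shifts in step 2 gives
\begin{equation}\label{shift}
s:=\lambda_*-\widehat\lambda\in[0,\eta],\qquad L\bu=\bff(\bu)+s\bu .
\end{equation}
We fix this scaling and this shift until the end of Section 4.2, and write $L_*=M-\lambda_*I=L-sI$.

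\begin{lemma}\label{sob}
We have $L_*\preceq L\preceq2L_*$ and $\|\bu\|_L^2\le2$. Moreover, for all $\bv,\bw$,
\begin{equation}\label{sobineq}
\|\bw\|^2\le2\kappa\|\bw\|_L^2,\qquad\Phi(\bw)\le\kappa^2\|\bw\|_{L_*}^4,\qquad[\bv,\bw]\le\kappa\|\bv\|_L\|\bw\|_L .
\end{equation}
\end{lemma}

\begin{proof}
For $\|\bw\|=1$, adding the inequalities in (\ref{reg}) gives
\[
\kappa\,\bw^TL_*\bw\ge\Phi(\bw)+\tfrac12\ge\max\{\tfrac12,\Phi(\bw)^{1/2}\}.
\]
This proves (\ref{sobineq}) by homogeneity, and also $L\preceq2L_*$ because $s\le1/(2\kappa)$. Finally, $\|\bu\|_L^2=\bu^T\bff(\bu)+s\le1+\eta$.
\end{proof}

The next lemma shows that a ground state cannot consist of two substantial parts that hardly interact.

\begin{lemma}\label{dich}
For any subspace $S$, the vectors $\bp=P_S\bu$ and $\br=Q_S\bu$ satisfy
\[
\|\bp\|_L^2\|\br\|_L^2\le8\kappa\big([\bp,\br]+2\kappa\eta\big).
\]
\end{lemma}

\begin{proof}
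Let $W$ and $D$ be the diagonal matrices with entries
\[
W_i=\frac{g_iu_i^2}{1+b_iu_i^2},\qquad D_i=\frac{2g_iu_i^2}{(1+b_iu_i^2)^2}.
\]
Then $L_*\bu=W\bu$ and $f_i'(u_i)=W_i+D_i$. By the second order optimality condition, $J=L_*-W-D$ is positive semidefinite on a hyperplane. Since $W_i^2=D_ig_iu_i^2/2$, the Cauchy--Schwarz inequality, (\ref{scale}) and (\ref{sobineq}) give
\begin{equation}\label{WD}
(\bw^TW\bw)^2\le\tfrac12(\bw^TD\bw)[\bu,\bw]^2\le\tfrac\kappa2(\bw^TD\bw)\|\bw\|_{L_*}^2 .
\end{equation}

We claim that $\bz^T(L_*-W)\bz\ge\|\bz\|_{L_*}^2/(2\kappa)$ whenever $\bz^TL_*\bu=0$. Suppose this fails for some $\bz$. As $\bz^TW\bu=0$, every nonzero $\bw$ in the plane spanned by $\bu$ and $\bz$ then satisfies
\[
\bw^TW\bw>\Big(1-\frac1{2\kappa}\Big)\|\bw\|_{L_*}^2\ge\frac12\|\bw\|_{L_*}^2 .
\]
By (\ref{WD}), $\bw^TD\bw>\|\bw\|_{L_*}^2/(2\kappa)$. Thus $J$ is negative definite on a plane, a contradiction.

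The claim, $(L_*-W)\bu=0$ and Lemma~\ref{sob} imply
\[
\bp^T(L_*-W)\bp\ge\frac1{4\kappa}\min_t\|\bp-t\bu\|_L^2=\frac{\|\bp\|_L^2\|\br\|_L^2}{4\kappa\|\bu\|_L^2}\ge\frac{\|\bp\|_L^2\|\br\|_L^2}{8\kappa}.
\]
On the other hand, $\bp^TL\br=0$, so
\[
\bp^T(L_*-W)\bp=-\bp^T(L_*-W)\br=\bp^TW\br+s\,\bp^T\br .
\]
Here $|\bp^TW\br|\le\Phi(\bu)^{1/2}[\bp,\br]\le[\bp,\br]$ and $|\bp^T\br|\le2\kappa\|\bp\|_L\|\br\|_L\le2\kappa$.
\end{proof}

Observe that $w_i=\ip{\bw}{G\be_i}$. Capping $G\be_i$ turns this point value into a local average, and we now bound the resulting error. This is the essential use of the sign pattern of $L$.

\begin{lemma}\label{split}
Let $\bv\in\mathbb R^n$, $t>0$ and $\bpsi_i=\bpsi_{i,tv_i^2/\omega_i}$. Then $\|\bpsi_i\|_L^2\le tv_i^2$, and for all $\bw$,
\begin{equation}\label{pseudo}
\sum_ig_iv_i^2\big(w_i-\ip{\bw}{\bpsi_i}\big)^2\le\frac{8\kappa^2}t\|\bw\|_L^2 .
\end{equation}
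\end{lemma}

\begin{proof}
Let $\bpsi=\bpsi_{i,\sigma}$ with $\sigma\ge0$. At each index $j$, this vector agrees with some $\bx\in\{G\be_i,\sigma\bom\}$, and $\bpsi\le\bx$. Since $L$ is a $Z$-matrix, $(L\bpsi)_j\ge(L\bx)_j\ge0$. Consequently,
\begin{equation}\label{cap}
L\bpsi_{i,\sigma}\ge0,\qquad\|\bpsi_{i,\sigma}\|_L^2\le(G\be_i)^TL\bpsi_{i,\sigma}=\be_i^T\bpsi_{i,\sigma}\le\sigma\omega_i .
\end{equation}
This gives the first assertion.

Put $\widehat G_{ij}=G_{ij}/(\omega_i\omega_j)$, $\widehat v_i=|v_i|/\omega_i$ and $\mu_i=g_i\omega_i^4/\kappa^2$. The $j$th entry of $\bpsi_{i,\sigma\omega_i}$ is $\omega_i\omega_j\min(\widehat G_{ij},\sigma)$. By (\ref{sobineq}) and (\ref{cap}), $\Phi(\bpsi_{i,\sigma\omega_i})\le\kappa^2\sigma^2\omega_i^4$. Hence
\[
\sum_{j:\,\widehat G_{ij}\ge\sigma}\mu_j\le\sigma^{-2}\qquad(\sigma>0),
\]
and integration of this tail bound gives
\begin{equation}\label{tail}
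\sum_{j:\,\widehat G_{ij}>\sigma}\mu_j\widehat G_{ij}^{3/2}\le\sigma^{-1/2}+\int_\sigma^\infty\tfrac32x^{-3/2}dx=4\sigma^{-1/2}.
\end{equation}

Let $\bk_i=G\be_i-\bpsi_i\ge0$. Its $j$th entry is $\omega_i\omega_j(\widehat G_{ij}-t\widehat v_i^{\,2})_+$. By (\ref{cap}),
\[
\ip{\bk_i}{\bk_j}=\be_j^T\bk_i-\bk_i^TL\bpsi_j\le\be_j^T\bk_i .
\]
The same holds with $i$ and $j$ exchanged. Therefore
\[
\sqrt{g_ig_j}\,|v_iv_j|\,\ip{\bk_i}{\bk_j}\le\kappa^2\sqrt{\mu_i\mu_j}\,B_{ij},\qquad B_{ij}:=\widehat v_i\widehat v_j\big(\widehat G_{ij}-t\max(\widehat v_i^{\,2},\widehat v_j^{\,2})\big)_+ .
\]
If $B_{ij}\ne0$, then $\widehat G_{ij}>t\widehat v_i^{\,2}>0$ and $\widehat v_j\le(\widehat G_{ij}/t)^{1/2}$, so $B_{ij}\le\widehat v_it^{-1/2}\widehat G_{ij}^{3/2}$. It follows from (\ref{tail}) that $\sum_j\mu_jB_{ij}\le4/t$ for every $i$. Thus, for $\bc\ge0$,
\[
\Big\|\sum_ic_i\sqrt{g_i}\,|v_i|\,\bk_i\Big\|_L^2\le\kappa^2\sum_{i,j}\frac{c_i^2\mu_j+c_j^2\mu_i}2B_{ij}\le\frac{4\kappa^2}t\|\bc\|^2 .
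\]
Splitting a general $\bc$ into its positive and negative parts gives the same bound with $8$ in place of $4$. Since $w_i-\ip{\bw}{\bpsi_i}=\ip{\bw}{\bk_i}$, inequality (\ref{pseudo}) is the bound for the adjoint map.
\end{proof}

\begin{lemma}\label{select}
If $\|\bv\|_L\le2$, then $[\bv,\bw]\le\eta\|\bw\|_L$ for all $\bw\perp\mathcal S(\bv)$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{split} with $t=T$. Initially $\tau(\{0\})\le T\Phi(\bv)\le\Theta$. For the current space $S$, put $\bx_i=\sqrt{g_i}\,|v_i|\,Q_S\bpsi_i$, and let $X$ be the operator $\bw\mapsto\sum_i\ip{\bx_i}{\bw}\bx_i$. It is self-adjoint and positive semidefinite in the $L$-inner product, and its trace is $\tau(S)$. Its largest eigenvalue is
\[
\nu(S)=\max\Big\{\sum_ig_iv_i^2\ip{\bw}{\bpsi_i}^2:\ \bw\perp S,\ \|\bw\|_L\le1\Big\},
\]
which does not increase when $S$ grows.

If $\bx_j\ne0$, adding $\bpsi_j$ to $S$ lowers $\tau$ by $\ip{\bx_j}{X\bx_j}/\|\bx_j\|_L^2$. The average of these numbers with weights $\|\bx_j\|_L^2$ is $\mathrm{tr}(X^2)/\mathrm{tr}(X)\ge\nu(S)^2/\Theta$. If $\nu(\mathcal S(\bv))>\eta^2/4$, the $K$ steps would therefore lower $\tau$ by more than $K\eta^4/(16\Theta)=\Theta$, which is impossible. The triangle inequality and (\ref{pseudo}) now give, for $\bw\perp\mathcal S(\bv)$,
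\[
[\bv,\bw]\le\big(\eta/2+(8\kappa^2/T)^{1/2}\big)\|\bw\|_L=\eta\|\bw\|_L .
\]
\end{proof}

\section{Convergence analysis}
We show that step 3 finds a space off which the nonlinearity is weak, and that the reduced iteration is a contraction for this space. We then count the operations.

\subsection{The global search}

\begin{theorem}\label{global}
One of the spaces $S=S_m$ formed in step {\rm3} satisfies
\begin{equation}\label{good}
\|Q_S\bu\|_L\le\delta,\qquad[\bu,\bw]\le\delta\|\bw\|_L\quad\text{for all }\bw\perp S .
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{split} with $\bv=\bw=\bu$ and $t=128\kappa^2$. The right-hand side of (\ref{pseudo}) is at most $1/8\le\Phi(\bu)/4$. By the triangle inequality and the first assertion of that lemma,
\[
\sum_ig_iu_i^2\ip{\bu}{\bpsi_i}^2\ge\frac{\Phi(\bu)}4,\qquad\sum_ig_iu_i^2\|\bpsi_i\|_L^2\le t\,\Phi(\bu).
\]
So some $\bpsi_i\ne0$ has $\ip{\bu}{\bpsi_i}^2\ge\|\bpsi_i\|_L^2/(4t)$. Let $S_0$ be a starting space containing this vector.

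Given $S_j$, put $\bp_j=P_{S_j}\bu$ and $\br_j=\bu-\bp_j$. Continue the chain with a point $\bq_j\in\mathcal N(S_j)$ such that $\|\bq_j-\bp_j\|_L\le\eta$. Then $\|\bp_j\|_L^2\ge1/(512\kappa^2)$ for all $j$. By Lemma~\ref{select} and (\ref{sobineq}),
\begin{equation}\label{pj}
[\bp_j,\bw]\le[\bq_j,\bw]+[\bp_j-\bq_j,\bw]\le2\kappa\eta\|\bw\|_L\qquad(\bw\perp S_{j+1}).
\end{equation}

The increments $\bp_{j+1}-\bp_j$ are $L$-orthogonal, and their squared norms sum to at most $2$. As $m=2\eta^{-2}$, there is an index $j<m$ with $\|\bp_{j+1}-\bp_j\|_L\le\eta$. For this index,
\[
[\bp_j,\br_j]\le[\bp_j,\br_{j+1}]+[\bp_j,\bp_{j+1}-\bp_j]\le2\sqrt2\,\kappa\eta+\sqrt2\,\kappa\eta\le5\kappa\eta .
\]
Lemma~\ref{dich} gives $\|\br_j\|_L^2\le512\cdot56\,\kappa^4\eta$, and hence
\[
\|Q_{S_m}\bu\|_L\le\|\br_j\|_L\le170\kappa^2\sqrt\eta\le\delta .
\]
Finally, for $\bw\perp S_m$, (\ref{pj}) and (\ref{sobineq}) yield
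\[
[\bu,\bw]\le[\bp_j,\bw]+[\br_j,\bw]\le(2\kappa\eta+170\kappa^3\sqrt\eta)\|\bw\|_L\le\delta\|\bw\|_L .
\]
\end{proof}

\subsection{Convergence of the reduced iteration}
Let $S$ satisfy (\ref{good}), let $k=\dim S$, and let $\bq\in\mathcal N(S)$ be obtained by rounding $P_S\bu$. To reach high accuracy we also need complex parameters. Put
\[
\theta=(1+\max(\bb))^{-1/2},\qquad\Xi=\{\xi\in\mathbb C^{k+1}:\ |\xi_j|<2,\ |\im\xi_j|<\theta\ \text{ for all }j\}.
\]
All norms are extended to $\mathbb C^n$ as Hermitian norms. Then (\ref{sobineq}) remains valid, because replacing $\bw$ by $|\bw|$ does not increase the quadratic form of a symmetric $Z$-matrix. So does (\ref{good}), by separating real and imaginary parts.

\begin{theorem}\label{local}
For every $\xi\in[-1,1]^{k+1}$, the reduced iteration converges, and $\|\bv_l-\bv(\xi)\|_L\le2^{-l}$. Furthermore:
\begin{enumerate}
\item[{\rm(i)}] the minimum of $\varphi$ on the cube equals $H_*$;
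\item[{\rm(ii)}] $\varphi$ is Lipschitz continuous on the cube, with constant $C$;
\item[{\rm(iii)}] $\varphi$ extends holomorphically to $\Xi$, where $|\varphi-\widehat\lambda|\le C$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the strip $|\im t|\le\theta/2$ we have $\re(1+b_it^2)\ge1/2$. Thus $f_i$ and $F_i$ are holomorphic there, and
\begin{equation}\label{strip}
|f_i'(t)|\le10g_i|t|^2,\qquad|F_i(t)|\le g_i|t|^4 .
\end{equation}
Consider the closed convex set
\[
\Omega=\{\bv\in\mathbb C^n:\ \|\bv-\bu\|_L\le R,\ \|\im\bv\|_L\le R\theta\}.
\]
It contains $\bq$, since $\|\bq-\bu\|_L\le\eta+\delta$. By Lemma~\ref{sob}, every $\bv\in\Omega$ satisfies
\begin{equation}\label{omega}
\|\bv\|_L\le2,\qquad\|G\bv\|_L\le4\kappa,\qquad\|\bv-\bu\|\le10^{-3},\qquad\|\im\bv\|\le10^{-3}\theta .
\end{equation}

Let $\xi\in\Xi$ and $\bv\in\Omega$. The range of the derivative $\mathcal T_\xi'(\bv)$ is $L$-orthogonal to $S$. For $\bw\perp S$ and $\|\bw\|_L=\|\bz\|_L=1$, we obtain from (\ref{strip}), (\ref{sobineq}) and (\ref{good}) that
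\begin{align*}
|\bw^*L\,\mathcal T_\xi'(\bv)\bz|&=\Big|\sum_i\overline{w_i}\,\big(f_i'(v_i)+\eta\xi_0\big)z_i\Big|\le10[\bv,\bz][\bv,\bw]+4\kappa\eta\\
&\le20\kappa(\delta+\kappa R)+4\kappa\eta\le\tfrac12 .
\end{align*}
Thus $\mathcal T_\xi$ has Lipschitz constant $1/2$ on $\Omega$. Also, by (\ref{iter}) and (\ref{omega}),
\begin{equation}\label{param}
\|\mathcal T_\xi(\bv)-\mathcal T_{\xi'}(\bv)\|_L\le6\kappa\eta\max_j|\xi_j-\xi_j'| .
\end{equation}
There is a point $\xi^*$ of the real cube with $\by(\xi^*)=P_S\bu$ and $\eta\xi_0^*=s$. By (\ref{shift}), $\mathcal T_{\xi^*}(\bu)=\bu$. It follows that
\begin{align}
\|\mathcal T_\xi(\bv)-\bu\|_L&\le R/2+18\kappa\eta\le3R/4,\label{slack}\\
\|\im\mathcal T_\xi(\bv)\|_L&\le\|\mathcal T_\xi(\bv)-\mathcal T_{\re\xi}(\re\bv)\|_L\le R\theta/2+6\kappa\eta\theta\le R\theta .\notag
\end{align}
Hence $\mathcal T_\xi$ is a contraction of $\Omega$ into itself. The iterates converge at the stated rate, uniformly on $\Xi$, so their limit $\bv(\xi)$ is holomorphic. It is real for real $\xi$.

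For real $\xi$, the number $\varphi(\xi)$ is the energy of a unit vector, so $\varphi(\xi)\ge H_*$. Since $\bv(\xi^*)=\bu$, this proves (i).

For $\bv\in\Omega$, (\ref{omega}) gives $|\bv^T\bv-1|\le0.003$ and $|\im\bv^T\bv|\le0.003\,\theta$. Therefore $\bx=(\bv^T\bv)^{-1/2}\bv$ depends holomorphically on $\bv$, with $\|\bx\|_L\le3$ and $\|\im\bx\|<\theta/2$. Moreover,
\begin{equation}\label{shifted}
H(\bx)-\widehat\lambda=\bx^TL\bx-\sum_iF_i(x_i).
\end{equation}
Now (iii) follows from (\ref{strip}) and (\ref{sobineq}).

For real vectors, $|\bff(\bx)^T\bz|\le\Phi(\bx)^{3/4}\Phi(\bz)^{1/4}$. By (\ref{sobineq}), the expression (\ref{shifted}) is thus $C$-Lipschitz in $\|\cdot\|_L$ as a function of real $\bv\in\Omega$. By (\ref{param}), $\|\bv(\xi)-\bv(\xi')\|_L\le12\kappa\eta\max_j|\xi_j-\xi_j'|$. This proves (ii).
\end{proof}

\subsection{Polynomial complexity}
We need two standard facts. First, if a function is holomorphic and bounded by $B$ inside the Bernstein ellipse with parameter $\varrho>1$, then its Chebyshev interpolant of degree $d$ has error at most $4B\varrho^{-d}/(\varrho-1)$ on $[-1,1]$; the interpolation operator has norm at most $1+\frac2\pi\ln(d+1)$ \cite[Theorems 8.2 and 15.2]{Tr}. Second, for a fixed number of real variables, the solvability of a system of polynomial inequalities with rational coefficients can be decided in time polynomial in their number, degree and bit length \cite{Re}.

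\begin{theorem}\label{main}
Fix $\kappa\ge2$. Let a $\kappa$-regular problem {\rm(\ref{gen})} be given by rational data $M,\bg,\bb$ of total bit length $N$, and let $0<\varepsilon\le1/2$. Algorithm~{\rm\ref{alg}} can be implemented deterministically so that it returns a nonzero rational vector $\bv\ge0$ with
\[
H(\bv/\|\bv\|)\le H_*+\varepsilon\max(\bg)
\]
after at most
\[
C\,N^{c}\,\min\big\{1/\varepsilon,\ (1+\max(\bb))\log(1/\varepsilon)\big\}^{C}
\]
bit operations. Here $c$ is an absolute constant and $C$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon$ is a power of two. Below, $\mathrm{poly}$ denotes polynomials whose degrees are absolute constants.

There are $O(N)$ scalings and $2/\eta$ shifts for each. The shifts are located by bisection, using exact tests of positive definiteness. Every space $S_j$ has dimension at most $2+mK$, so every net has at most $C$ points. Thus step 4 is performed at most $CNn^2$ times.

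Step 3 is carried out in rational arithmetic, with each vector stored over a common denominator. The entries of $G$ and $\bom$ have length $C\,\mathrm{poly}(N)$. If the entries of $\bq_j$ have length $\ell$, those of each vector used in $\mathcal S(\bq_j)$ have length $O(\ell)+C\,\mathrm{poly}(N)$. Orthogonalizing at most $C$ vectors, scaling them by powers of two and forming a net point multiply this bound by at most $C$. The sums $\tau(S)$ are used only for comparisons. As there are $m\le C$ rounds, each chain costs $C\,\mathrm{poly}(N)$ operations.

Consider step 4 on the branch of Theorem~\ref{local}. For rational $\xi$ of length $O(\log(1/\varepsilon'))$, we can compute $\bv(\xi)$, in the $L$-norm, and $\varphi(\xi)$ to accuracy $\varepsilon'$ in $C\,\mathrm{poly}(N,\log(1/\varepsilon'))$ operations. Indeed, we round after each iteration. By (\ref{slack}) the rounded iterates stay in $\Omega$, and the contraction keeps the accumulated rounding error below twice the tolerance of one step.

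There are two ways to find $\xi$ with $\varphi(\xi)\le H_*+\varepsilon/8$. By Theorem~\ref{local}(i) and (ii), a grid search with $(C/\varepsilon)^{k+1}$ points suffices. Alternatively, interpolate $\varphi-\widehat\lambda$ on the tensor Chebyshev grid of degree $d$. By Theorem~\ref{local}(iii), the first fact applies in each variable with $\varrho=1+\theta/2$. Interpolating one variable at a time bounds the error by
\[
C(d+1)^k\theta^{-1}(1+\theta/2)^{-d}.
\]
This is less than $\varepsilon/100$ for some $d\le C\theta^{-2}\log^2(1/\varepsilon)$. From approximate values of $\varphi$ we thus obtain a polynomial that is within $\varepsilon/50$ of $\varphi-\widehat\lambda$ on the cube and has rational coefficients of length at most $Cd$. We apply the second fact, bisecting first on the value and then on the coordinates. This gives a box of side $\varepsilon/C$ containing a point at which the polynomial is within $\varepsilon/50$ of its minimum. By Theorem~\ref{local}(ii), the center of the box is the required $\xi$.

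We use the cheaper of the two procedures, and record $\bv(\xi)$ so accurately that its normalized energy is at most $H_*+\varepsilon/4$. Every branch is stopped when it exceeds the operation count just derived. Unfinished branches and zero vectors are discarded.

In the original scaling, the successful branch has energy error at most $\rho\varepsilon/4\le\varepsilon\max(\bg)/2$. In step 5 we evaluate all energies to accuracy $\varepsilon\max(\bg)/4$. Since $H(|\bv|)\le H(\bv)$, the result follows.
\end{proof}

\begin{corollary}\label{cases}
In each of the cases {\rm(i)--(iii)} of the introduction, with rational data, a nonnegative vector whose normalized energy is at most $H_*+\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{regular}, $\kappa$ is fixed in each case. The number $\max(\bb)$ is bounded in cases (i) and (ii). In case (iii) it is at most $4n/a_-$, because $n\ge(1/h-1)^2$. Apply Theorem~\ref{main} with $\varepsilon/(1+\max(\bg))$ in place of $\varepsilon$.
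\end{proof}

The argument also applies to the quotient that defines the action ground state of the cubic equation \cite{LWZ}.

\begin{corollary}\label{sobolev}
Let $L$ be a symmetric nonsingular $M$-matrix and let $\bg>0$, both rational. Then
\[
\chi=\min_{\bv\ne0}\frac{(\bv^TL\bv)^2}{\sum_ig_iv_i^4}
\]
can be computed to relative accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{corollary}

\begin{proof}
We have $\lambda_{\min}(L)^2/\max(\bg)\le\chi\le L_{11}^2/g_1$. Hence multiplying $\bg$ by one of polynomially many powers of two gives $\chi\in[1/2,1]$. Take $\bb=0$, and scale a minimizer $\bu$ so that $L\bu=\bff(\bu)$. Then $\|\bu\|_L^2=\Phi(\bu)=\chi$ and $\Phi(\bw)\le2\|\bw\|_L^4$. Moreover, $L-3\,\mathrm{diag}(g_iu_i^2)$ is positive semidefinite on the hyperplane $\bw^TL\bu=0$.

We repeat the preceding proofs with $\kappa=2$, $s=0$ and $L_*=L$, keeping $\xi_0=0$. The bounds on $\|\bw\|$ and $\|G\bv\|_L$ are no longer available. They were used only for terms containing $s$, $\xi_0$ or $\bb$, which now vanish, and for the normalization in $\varphi$. We instead let $\varphi(\xi)$ be the above quotient at $\bv(\xi)$. On $\Omega$, H\"older's inequality gives $|\sum_ig_iv_i^4-\chi|\le32\kappa^2R<1/4$. So this function is again bounded, holomorphic and Lipschitz continuous, and its minimum on the real cube is $\chi$. We minimize it as in Theorem~\ref{main} and compare the candidates by their original quotients.
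\end{proof}

\section{Hardness for strong saturation}
When $a_i$ is small, a site can have two stable states, and many such sites can encode a combinatorial problem.

\begin{theorem}\label{hard}
It is NP-hard to approximate the ground state energy of {\rm(\ref{naep})} within $n^{-5}$. This holds even if $\Gamma=-1$, $n^{-4}\le a_i\le1$ for all $i$, and $A$ is a symmetric irreducible nonsingular $M$-matrix whose entries have $O(\log n)$ bits.
\end{theorem}

\begin{proof}
In this proof all implied constants are absolute.

We first construct a double well. The function $\ln(1+x^2)+x^2/16$ is strictly increasing and superlinear on $[0,\infty)$. Its second derivative has exactly two zeros there, both simple, at $x^2=7\pm4\sqrt2$. Its convex envelope therefore has an affine piece of some slope $\beta>0$, and
\[
w(x)=\ln(1+x^2)+x^2/16-\beta x
\]
has exactly two global minimizers $x_-<x_+$ on $[0,\infty)$. They are positive because $w'(0)<0$. They are nondegenerate because a simple zero of $w''$ cannot be a minimizer. Hence, for some $c_0>0$,
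\begin{equation}\label{well}
w(x)-w(x_-)\ge c_0\,\mathrm{dist}(x,\{x_-,x_+\})^2\qquad(x\ge0).
\end{equation}
The triple $(x_-,x_+,\beta)$ is a nonsingular solution of $w'(x_\pm)=0$, $w(x_-)=w(x_+)$. So Newton's method, from a fixed starting point, computes it to $O(\log n)$ digits in polynomial time.

Take a graph on $\{1,\ldots,n\}$, with $n$ large and independence number $\alpha$. We define an NAEP with indices $0,\ldots,n$. Put $t=n^{-4}$, $a_0=1$, $A_{00}=0$, and for $i\ge1$,
\[
a_i=t,\qquad A_{0i}=A_{i0}=-\frac\beta{2\sqrt t},\qquad A_{ii}=\frac1{16t}+d_i ,
\]
where $d_i=O(n)$ will be chosen below. Put $\gamma=\beta(x_++x_-)$. For distinct $i,j\ge1$, let $A_{ij}=0$ if $ij$ is an edge, and $A_{ij}=-\gamma/2$ otherwise.

It suffices to consider nonnegative unit vectors $\bu$. Write $u_i=\sqrt t\,x_i$ for $i\ge1$, $X=\sum_ix_i^2$ and $Y=\sum_ix_i$. Then $u_0=\sqrt{1-tX}$ and
\[
H(\bu)+1=\sum_iw(x_i)+\beta(1-u_0)Y+\ln(2-tX)+t\Big(\sum_id_ix_i^2-\gamma\sum\nolimits'x_ix_j\Big),
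\]
where $\sum'$ runs over the nonadjacent pairs $i<j$. The right-hand side is at least $X/64-O(n)$, and it equals $\ln2$ at $\bx=0$. So the minimum is attained in a region $\{\bx\ge0:X\le c_1n\}$, where we may take $c_1\ge x_+^2$. On this convex region,
\begin{gather*}
H(\bu)=\ln2-1+\sum_iw(x_i)+tP(\bx)+O(t^2n^3),\\
P(\bx)=\frac\beta2XY-\frac X2+\sum_id_ix_i^2-\gamma\sum\nolimits'x_ix_j ,
\end{gather*}
and $\|\nabla P\|=O(n^{3/2})$. If $\bx$ has distance $r$ from $\{x_-,x_+\}^n$, then (\ref{well}) contributes at least $c_0r^2$, while $tP$ differs from its value at a nearest point of this set by $O(tn^{3/2}r)$. Minimizing over $r$, we find
\begin{equation}\label{reduced}
H_*=\ln2-1+nw(x_-)+t\min_{\{x_-,x_+\}^n}P+O(t^2n^3).
\end{equation}

On $\{x_-,x_+\}^n$, write $x_i=x_-+(x_+-x_-)\sigma_i$ with $\sigma_i\in\{0,1\}$. Then $x_i^2=x_-^2+(x_+^2-x_-^2)\sigma_i$, and $P$ is a multilinear polynomial of degree two in the $\sigma_i$. Put $c_2=\gamma(x_+-x_-)^2$. The term $\beta XY/2$ contributes $c_2$ to the coefficient of each $\sigma_i\sigma_j$ with $i<j$, and the last term of $P$ cancels this for the nonadjacent pairs. We choose $d_i=O(n)$ so that the coefficient of $\sigma_i$ is $-c_2$. Then
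\[
P=P(x_-\be)+c_2\Big(\sum_{\text{edges }ij}\sigma_i\sigma_j-\sum_i\sigma_i\Big).
\]
Deleting a selected vertex that has a selected neighbor does not increase the expression in parentheses, so its minimum is $-\alpha$. By (\ref{reduced}), $H_*$ equals an efficiently computable number minus $c_2\alpha n^{-4}$, up to $O(n^{-5})$.

Finally, round the entries of $A$ to multiples of $n^{-7}$, which changes $H_*$ by $O(n^{-6})$, and add a multiple of $I$ of size $O(n^4)$ to make $A$ positive definite. The matrix is irreducible because $A_{0i}<0$. An approximation of $H_*$ within $(n+1)^{-5}$ now determines $\alpha$, and computing $\alpha$ is NP-hard \cite{Karp}.
\end{proof}

\section{Conclusion}
For focusing problems, the $M$-matrix structure no longer makes a positive eigenvector a ground state, but it still makes global minimization tractable. For a $\kappa$-regular problem, a ground state lies on one of polynomially many explicit patches whose dimension depends only on $\kappa$. This gives a polynomial time method for the cubic equation, for the NAEP with intensity bounded below, and for the five-point discretization of the planar saturable equation with fixed coupling and intensity bounds on domains containing a unit square. By Lemma~\ref{regular} and Theorem~\ref{hard}, no method can be polynomial in $\kappa$ as well, unless $\mathrm P=\mathrm{NP}$.

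Our guarantee concerns the energy of the computed vector, and not its distance from a minimizer. The constants in Section 2.2 are far too large for computation, and we report no numerical experiments. It remains open whether a practical iteration, started from capped Green's functions, has a comparable global guarantee.

\end{document}
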